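\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Sep}{\mathscr{S}}
\newcommand{\Un}{\mathscr{U}}
\newcommand{\axiom}[2]{\par\medskip\noindent\textbf{#1:} #2\par\medskip}

\begin{document}

\title{On the largest domains for tops-only voting rules satisfying false-name-proofness and participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A society of variable size chooses a subset of $m\geq 2$ objects. Bonifacio and Fioravanti proved that, if all strict preferences are allowed, no voting rule satisfies \emph{ontoness} (in every society), \emph{tops-onliness}, \emph{false-name-proofness}, \emph{participation}, and \emph{object neutrality}. We find the exact domain size at which this impossibility begins. Among domains closed under relabeling of the objects, the largest ones on which the five axioms are compatible contain a share $(m+1)/2^m$ of all preferences. There are $2^{m-1}$ such domains, and on each of them the axioms characterize $(m+1)!$ priority rules. If the domain must also contain all separable preferences, the largest share is $(4+2m^{-2}+O(m^{-3}))/2^m$. The share remains exponentially small without \emph{tops-onliness}, provided that a lone voter obtains her top.

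\bigskip
\noindent\emph{JEL classification:} D71

\bigskip
\noindent\emph{Keywords:} false-name-proofness; participation; tops-only; neutrality; maximal domain; separable preferences.
\end{abstract}

\section{Introduction}

The organizer of an open online poll controls neither who votes nor how often. It is then desirable that nobody gain from repeating her ballot under other names (``false-name-proofness'') and that nobody gain from staying away (``participation''). \citet{BF} study these requirements when the alternatives are the subsets of a set of $m\geq2$ objects. They add three more: every society, including those with one voter, can reach every subset (``ontoness''); only the voters' favorite subsets matter (``tops-onliness''); and the labels of the objects play no role (``object neutrality''). Their main result, Theorem~1 of that paper, says that the five axioms are incompatible when all strict preferences are allowed. On the domain of separable preferences, the axioms are compatible.

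These two domains are very far apart, and the impossibility does not tell us whether removing a few preferences would restore compatibility. We determine how many have to be removed. Throughout, we consider ``symmetric'' domains, that is, domains closed under the relabelings to which neutrality refers.

Our first goal is to answer the question for an abstract set of $M$ alternatives. Neutrality is imposed with respect to a group of permutations that can exchange any two alternatives in the same orbit. If the group has $\kappa$ orbits and fixes some alternative, the largest symmetric domains on which the five axioms are compatible have exactly $\kappa(M-1)!$ preferences. We describe all these domains and all the rules that satisfy the axioms on them (Theorem~\ref{thm:general}). Each rule ranks the orbits and looks at the highest orbit containing a reported top. It selects that top if there is only one, and a default alternative otherwise.

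For subsets of objects, the impossibility therefore holds on \emph{every} symmetric domain with more than a share $(m+1)/2^m$ of all preferences, and this threshold is exact for each $m\geq 2$ (Theorem~\ref{thm:objects}). With three objects, half of the preferences must be removed; with ten, almost $99\%$. The bound also holds with anonymity in place of false-name-proofness. If tops-onliness is dropped and a lone voter is required to obtain her top, the share is still at most $(m+1)2^{1-m/2}$ (Theorem~\ref{thm:notops}).

Our second goal is to find out how far the separable domain can be enlarged. We construct a strictly larger symmetric domain on which the five axioms are compatible, and which is maximal under inclusion with this property. Its share is $(4+2m^{-2}+O(m^{-3}))/2^m$. For large $m$, no symmetric domain that contains the separable preferences and admits the axioms exceeds it in size by more than a factor $1+2^{-m/5}$ (Theorem~\ref{thm:separable}). This does not conflict with Theorem~2 of \citet{BF}, where the separable domain is shown to be maximal in the sense that \emph{every} rule satisfying the axioms on it must extend. We ask that \emph{some} rule exist, as \citet{CS} do for strategy-proofness.

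False-name-proofness originates in the work of \citet{YSM} on auctions, and participation was studied by \citet{Moulin88}. \citet{Conitzer} and \citet{Bu} analyze voting under a stronger form of false-name-proofness, in which the extra ballots may differ from the true one. On the separable domain of \citet{BSZ}, \citet{FM} characterize the onto, strategy-proof, and false-name-proof rules. The object neutral ones select the union or the intersection of the tops, and we use both as building blocks. Neutrality with respect to a subgroup is studied by \citet{BG}. Measuring a domain by its cardinality is customary for Condorcet domains \citep{Fishburn,KMRZ}.

The closest work is \citet{BF}. From it we take the fact that repeated ballots are irrelevant, and the use of two voters whose tops are exchanged by a relabeling, a kind of symmetry argument that goes back at least to \citet{Moulin83}. Our priority rules generalize one of their independence examples. To count preferences we use the hook length formula for forests \citep{Knuth}.

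Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We work in the model of \citet{BF}. A \emph{society} is a finite non-empty set $N$ of positive integers, called \emph{voters}. There is a finite set $\A$ of $M\geq2$ \emph{alternatives}, and $\Un_\A$ is the set of strict linear orders on $\A$, called \emph{preferences}. For a preference $P_0$, we write $R_0$ for its weak version and $t(P_0)$ for its best alternative, or \emph{top}. A \emph{domain} is a non-empty set $\D\subseteq\Un_\A$. A \emph{rule} $f$ on $\D$ selects an alternative $f(P_N)$ for each society $N$ and each \emph{profile} $P_N=(P_i)_{i\in N}\in\D^N$. The set of tops of a profile is $t(P_N)=\{t(P_i):i\in N\}$.

The \emph{share} of $\D$ is $|\D|/M!$. For $T\in\A$, let
\[
\D(T)=\{P_0\in\D:t(P_0)=T\}\qquad\text{and}\qquad w_\D(T)=\frac{|\D(T)|}{(M-1)!}.
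\]
Thus $w_\D(T)$ is the proportion of the preferences with top $T$ that lie in $\D$, and $|\D|=(M-1)!\sum_T w_\D(T)$.

The first two axioms concern the range of a rule and the information it uses. All profiles below are drawn from $\D$.

\axiom{Ontoness}{For every society $N$, the map $P_N\mapsto f(P_N)$ has range $\A$.}

\axiom{Tops-onliness}{If $t(P_i)=t(P'_i)$ for all $i\in N$, then $f(P_N)=f(P'_N)$.}

The next two exclude gains from repeating a ballot and from withholding it.

\axiom{False-name-proofness}{If $N$ and $N'$ are disjoint societies, $i\in N$, and $P_j=P_i$ for all $j\in N'$, then $f(P_N)\,R_i\,f(P_{N\cup N'})$.}

\axiom{Participation}{If $i\in N$ and $|N|\geq2$, then $f(P_N)\,R_i\,f(P_{N\setminus\{i\}})$.}

We also use two auxiliary properties. The name of the second is taken from \citet{Young}.

\axiom{Anonymity}{If $\sigma:N\to N'$ is a bijection and $P'_{\sigma(i)}=P_i$ for all $i\in N$, then $f(P'_{N'})=f(P_N)$.}

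\axiom{Faithfulness}{In every one-voter society, $f(P_i)=t(P_i)$.}

Now fix a group $\Gamma$ of permutations of $\A$. For $\gamma\in\Gamma$, the preference $P_0^\gamma$ ranks $\gamma(A)$ above $\gamma(B)$ exactly when $A\,P_0\,B$. A domain is \emph{symmetric} if it is closed under all the maps $P_0\mapsto P_0^\gamma$. On such a domain, the last axiom is well defined.

\axiom{$\boldsymbol\Gamma$-neutrality}{$f(P_N^\gamma)=\gamma(f(P_N))$ for every profile $P_N$ and every $\gamma\in\Gamma$.}

We call a rule on a symmetric domain \emph{admissible} if it satisfies \emph{ontoness, tops-onliness, false-name-proofness, participation}, and \emph{$\Gamma$-neutrality}. A domain is \emph{feasible} if it is symmetric and some rule on it is admissible.

The \emph{orbit} of $A$ is $[A]=\{\gamma(A):\gamma\in\Gamma\}$, and $A$ is \emph{fixed} if $[A]=\{A\}$. The group has the \emph{exchange property} if, whenever $[S]=[T]$, some $\gamma\in\Gamma$ satisfies $\gamma(S)=T$ and $\gamma(T)=S$.

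In the \emph{model of objects}, $\A=2^\Ob$ for a set $\Ob$ of $m\geq2$ objects, and $\Gamma$ consists of the permutations of $\Ob$, acting on subsets. We then write $\Un_\Ob$ for $\Un_\A$, and $\Gamma$-neutrality is called \emph{object neutrality}. There is one orbit for each cardinality $0,\dots,m$, and the fixed alternatives are $\emptyset$ and $\Ob$. The exchange property holds: if $|S|=|T|$, pair the objects of $S\setminus T$ with those of $T\setminus S$ and swap each pair.

\section{Results}\label{sec:results}

\subsection{Domains over abstract alternatives}

We begin by recalling two known facts.

\begin{remark}[\citealp{BF}, Lemma 1 and Proposition 2]\label{rem:BF}\em
On any domain, suppose that a rule satisfies \emph{false-name-proofness} and \emph{participation}. Then its outcome does not change when a voter joins with a preference that is already present, and the rule is \emph{anonymous}.
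\end{remark}

The next definition introduces the domains and rules that turn out to be extremal.

\begin{definition}\em
A \textbf{default function} $\delta$ assigns a fixed alternative $\delta(\Omega)$ to each orbit $\Omega$, with $\delta(\{T\})=T$ for one-element orbits. The \textbf{default domain} $\D_\delta$ consists of all $P_0$ such that, for $T=t(P_0)$,
\[
\delta([T])\ P_0\ S\quad\text{for each } S\in[T]\setminus\{T\}.
\]
Given a linear order $\rhd$ on the orbits, the \textbf{priority rule} $f^{\rhd,\delta}$ takes the $\rhd$-highest orbit $\Omega$ that meets $t(P_N)$ and sets
\[
f^{\rhd,\delta}(P_N)=\begin{cases}T&\text{if } t(P_N)\cap\Omega=\{T\},\\ \delta(\Omega)&\text{if } |t(P_N)\cap\Omega|\geq2.\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:general}
Let $\Gamma$ have the exchange property and $\kappa$ orbits. If no alternative is fixed, no domain is feasible. Otherwise:
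\begin{itemize}
\item[(i)] Every feasible domain $\D$ satisfies $|\D|\leq\kappa(M-1)!$. This remains true if \emph{false-name-proofness} is replaced by \emph{anonymity} in the definition of feasibility.
\item[(ii)] The feasible domains with exactly $\kappa(M-1)!$ preferences are precisely the default domains.
\item[(iii)] The admissible rules on $\D_\delta$ are precisely the priority rules $f^{\rhd,\delta}$.
\end{itemize}
\end{theorem}

The proof relies on two lemmas. The first reduces a rule to a function of sets of tops.

\begin{lemma}\label{lem:F}
Let $f$ be a rule on a symmetric domain $\D$ that satisfies \emph{ontoness, tops-onliness, anonymity, participation}, and \emph{$\Gamma$-neutrality}. Then $\D(T)\neq\emptyset$ for all $T\in\A$. For non-empty $X\subseteq\A$, let $F(X)$ be the common outcome of the profiles with $|X|$ voters and set of tops $X$. Then:
\begin{itemize}
\item[\emph{(F1)}] the map $\varphi(T)=F(\{T\})$ is a bijection of $\A$;
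\item[\emph{(F2)}] $F(\gamma(X))=\gamma(F(X))$ for all $\gamma\in\Gamma$;
\item[\emph{(F3)}] $F(X\cup\{T\})\ R_0\ F(X)$ for all $T\in\A$ and all $P_0\in\D(T)$.
\end{itemize}
If $f$ is also \emph{false-name-proof}, then $f(P_N)=F(t(P_N))$ for every profile.
\end{lemma}

\begin{proof}
In a one-voter society the outcome is a function of the top, and by \emph{ontoness} this function takes $M$ values. So every alternative is a top and the function is a bijection. By \emph{tops-onliness} and \emph{anonymity}, $F$ is well defined, and (F1) follows. Property (F2) is \emph{$\Gamma$-neutrality}. Property (F3) is trivial if $T\in X$ and is \emph{participation} otherwise. For the last claim, use \emph{tops-onliness} to give the same preference to all voters who share a top, and then delete the repetitions by Remark~\ref{rem:BF}.
\end{proof}

By Remark~\ref{rem:BF}, the lemma applies to every admissible rule.

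The second lemma counts linear orders. A \emph{forest} on a finite set $V$ is a map $p:L\to V$ without cycles, where $L\subseteq V$. We call $p(v)$ the \emph{parent} of $v$, and the elements of $V\setminus L$ \emph{roots}. Let $h(v)$ be the number of descendants of $v$, including $v$ itself. A linear order on $V$ \emph{respects} the forest if it ranks each $v\in L$ below its parent. The formula below is the hook length formula \citep[Section 5.1.4, Exercise 20]{Knuth}.

\begin{lemma}\label{lem:hook}
The proportion of linear orders on $V$ that respect a forest $p:L\to V$ is $1/\prod_{v\in V}h(v)$. If $L\neq\emptyset$, this is at most $1/(|L|+1)$, with equality if and only if $p$ is constant.
\end{lemma}

\begin{proof}
A uniformly random order induces independent uniform orders on the trees of the forest. A root $r$ is first in its tree with probability $1/h(r)$, and given this event the rest of the tree is uniformly ordered. The formula follows by induction on $|V|$.

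Let the roots that have children have $a_1,\dots,a_q\geq1$ proper descendants. Then $\sum_i a_i=|L|$, so $\prod_v h(v)\geq\prod_i(1+a_i)\geq1+|L|$. The first inequality is tight exactly when every parent is a root, and the second exactly when $q=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If a rule is admissible, then $F(\A)$ is fixed by (F2). This proves the first assertion. The rest of the proof has five steps.

\medskip\noindent\textbf{Step 1. Priority rules are admissible on default domains.}
The domain $\D_\delta$ is symmetric because defaults are fixed. If $|[T]|=1$, it contains all preferences with top $T$. Otherwise, it contains those that rank $\delta([T])$ first among the $|[T]|$ elements of $([T]\setminus\{T\})\cup\{\delta([T])\}$. In both cases $w_{\D_\delta}(T)=1/|[T]|$, and hence $|\D_\delta|=\kappa(M-1)!$.

Different default functions give different domains. Indeed, if $\delta([T])\neq\delta'([T])$, a preference with $T$ first, $\delta([T])$ second, and $\delta'([T])$ last lies in $\D_\delta\setminus\D_{\delta'}$.

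The rule $f^{\rhd,\delta}$ depends only on the set of tops, so it is \emph{tops-only} and \emph{false-name-proof}. It is \emph{$\Gamma$-neutral} by construction, and it is \emph{onto} because it selects a unanimous top. For \emph{participation}, let a voter with top $T$ join a profile whose highest represented orbit is $\Omega$. If $T$ is already a top, or if $\Omega\rhd[T]$, nothing changes. If $[T]\rhd\Omega$, she obtains $T$. In the remaining case $T$ is a new top in $\Omega$. The new outcome is then $\delta(\Omega)$, while the old one was $\delta(\Omega)$ or an element of $\Omega\setminus\{T\}$. By the definition of $\D_\delta$, she is not worse off.

\medskip\noindent\textbf{Step 2. The upper bound.}
Let $f$ and $\D$ be as in Lemma~\ref{lem:F}. Take $T$ with $|[T]|\geq2$, take $S\in[T]\setminus\{T\}$, and let $\gamma\in\Gamma$ exchange $S$ and $T$. By (F2), $\gamma$ leaves $F(\{S,T\})$ unchanged. On the other hand, $\gamma$ moves $T$, and it moves $\varphi(S)$ because $\gamma(\varphi(S))=\varphi(T)\neq\varphi(S)$. Hence $F(\{S,T\})\notin\{T,\varphi(S)\}$, and (F3) gives
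\begin{equation}\label{eq:pair}
F(\{S,T\})\ P_0\ \varphi(S)\quad\text{for all }P_0\in\D(T).
\end{equation}
Since $\D(T)\neq\emptyset$, this also shows that $\varphi(S)\neq T$.

For each $S\in[T]\setminus\{T\}$, declare $F(\{S,T\})$ to be the parent of $\varphi(S)$. This is well defined by (F1), and there are no cycles by \eqref{eq:pair}. We obtain a forest on $\A\setminus\{T\}$, with $|L|=|[T]|-1$, that all preferences in $\D(T)$ respect. By Lemma~\ref{lem:hook},
\begin{equation}\label{eq:weight}
w_\D(T)\leq 1/|[T]|.
\end{equation}
This inequality is trivial when $|[T]|=1$. Summing over $T$ proves (i).

\medskip\noindent\textbf{Step 3. Equality forces a default domain.}
From now on, let $f$ be admissible on $\D$ and let $|\D|=\kappa(M-1)!$. Then \eqref{eq:weight} is an equality for every $T$. Let $\Omega$ be an orbit with $|\Omega|\geq2$. By Lemma~\ref{lem:hook}, for each $T\in\Omega$ the alternative $F(\{S,T\})$ is the same for all $S\in\Omega\setminus\{T\}$. It follows that $F$ takes a single value $\delta(\Omega)$ on the two-element subsets of $\Omega$, and (F2) shows that this value is fixed. This defines a default function $\delta$.

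Equality in \eqref{eq:weight} also means that $\D(T)$ consists of \emph{all} preferences with top $T$ that rank $\delta([T])$ above every element of $\varphi([T]\setminus\{T\})$. These are the linear extensions of the partial order in which $T$ is above everything else, $\delta([T])$ is above those elements, and no other distinct alternatives are comparable. A partial order is the intersection of its linear extensions. Therefore, (F3) implies that for all $X$ and $T$,
\begin{equation}\label{eq:move}
\begin{gathered}
F(X\cup\{T\})\in\{F(X),T\},\quad\text{or}\\
F(X)\in\varphi([T]\setminus\{T\})\ \text{ and }\ F(X\cup\{T\})=\delta([T]).
\end{gathered}
\end{equation}

We claim that $\varphi$ is the identity. Suppose that $U=\varphi(T)\neq T$. When a voter with top $U$ joins $\{T\}$, (F3) gives $F(\{T,U\})=U$. By injectivity $U\neq\varphi(U)$, so the first line of \eqref{eq:move} fails for $X=\{U\}$. Hence $|[T]|\geq2$ and $U=\delta([T])$ is fixed. But then $\varphi(\gamma(T))=\gamma(U)=U$ for all $\gamma\in\Gamma$, contradicting injectivity. So $\varphi$ is the identity and $\D=\D_\delta$. Together with Step~1, this proves (ii).

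\medskip\noindent\textbf{Step 4. The rule orders the orbits.}
The second line of \eqref{eq:move} now requires $F(X)\in[T]\setminus\{T\}$. In particular, it cannot apply when $F(X)$ is fixed. If $S$ and $U$ lie in different orbits, \eqref{eq:move} gives $F(\{S,U\})\in\{S,U\}$, and we say that the selected alternative \emph{beats} the other.

Let $S,T$ belong to an orbit $\Omega$ and let $U\notin\Omega$. Suppose that $U$ beats $S$ and $T$ beats $U$, and put $Z=F(\{S,T,U\})$. Applying \eqref{eq:move} with $T$, $U$, and $S$, respectively, as the added top, we get
\[
Z\in\{U,T\},\qquad Z\in\{\delta(\Omega),U\},\qquad Z\in\{T,S,\delta(\Omega)\}.
\]
The first two conditions give $Z=U$, and the third then gives $U=\delta(\Omega)$. So $U$ is fixed. Since $U$ beats $S$, (F2) implies that $U$ beats $T$, a contradiction.

Thus an alternative outside an orbit either beats all of its members or is beaten by all of them. Applying this on both sides, we see that of any two orbits, one has all its members beating all members of the other. Denote this relation between orbits by $\rhd$. If $S$ beat $T$, $T$ beat $U$, and $U$ beat $S$, with the three in different orbits, then \eqref{eq:move} would give
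\[
F(\{S,T,U\})\in\{S,U\}\cap\{T,S\}\cap\{U,T\}=\emptyset.
\]
Hence $\rhd$ is a linear order.

\medskip\noindent\textbf{Step 5. The rule is $f^{\rhd,\delta}$.}
We show by induction on $|X|$ that $F(X)$ is the outcome $Z$ that the priority rule assigns to the set of tops $X$. Steps 3 and 4 cover $|X|\leq2$. Let $|X|\geq3$, let $\Omega$ be the highest orbit meeting $X$, and put $Y=X\cap\Omega$. Call $U\in X$ \emph{removable} if $U\notin Y$ or $|Y|\geq3$.

For removable $U$, the induction hypothesis gives $F(X\setminus\{U\})=Z$. Moreover, $Z\notin[U]\setminus\{U\}$: if $|Y|=1$ then $Z\in\Omega\neq[U]$, and otherwise $Z$ is fixed. By \eqref{eq:move}, $F(X)\in\{Z,U\}$. So $F(X)=Z$ whenever $X$ has two removable elements. The only other case is $X=\{S,T,U\}$ with $Y=\{S,T\}$. There, adding $U$ last gives $F(X)\in\{\delta(\Omega),U\}$, and adding $S$ last gives $F(X)\in\{T,S,\delta(\Omega)\}$. Again $F(X)=\delta(\Omega)=Z$.

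By Lemma~\ref{lem:F}, $f=f^{\rhd,\delta}$. Since a default domain determines its default function by Step~1, this proves (iii).
\end{proof}

\begin{remark}\em
If $\Gamma$ is trivial, the only default domain is $\Un_\A$. Part (iii) then says that, on the universal domain, \emph{ontoness, tops-onliness, false-name-proofness}, and \emph{participation} characterize the rules that select the highest reported top according to a fixed order of $\A$. These are the rules $f^\succ$ used as an example by \citet{BF}.
\end{remark}

\begin{remark}\em
The exchange property cannot be omitted. Let $\A=\{A_0,A_1,A_2,B\}$, and let $\Gamma$ rotate the indices modulo $3$ and fix $B$. Consider the rule that selects $A_i$ if the set of tops is $\{A_i\}$ or $\{A_i,A_{i+1}\}$, and $B$ otherwise. It is admissible on the domain whose only restriction is that a voter with top $A_i$ prefers $B$ to $A_{i+1}$. This domain has $15$ preferences, whereas $\kappa(M-1)!=12$.
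\end{remark}

\subsection{Domains over subsets of objects}

The rest of the paper concerns the model of objects. The smallest case shows what a default domain looks like.

\begin{example}\em
Let $\Ob=\{x,y\}$ and consider the rule that selects the union of the tops. When a voter joins, the outcome stays the same or becomes her top, with one exception: a voter whose top is a singleton may turn the other singleton into $\Ob$. So \emph{participation} asks only that such voters prefer $\Ob$ to the other singleton. This leaves $6+3+3+6=18$ of the $24$ preferences.\hfill$\Diamond$
\end{example}

The next theorem shows that this example is optimal and gives the optimum for every $m$. Since $m+1<2^m$, it contains Theorem~1 of \citet{BF}.

\begin{theorem}\label{thm:objects}
Let $m\geq2$. If a symmetric domain $\D\subseteq\Un_\Ob$ has
\[
|\D|>(m+1)(2^m-1)!,
\]
that is, share greater than $(m+1)/2^m$, then no rule on $\D$ satisfies \emph{ontoness, tops-onliness, participation, object neutrality}, and either \emph{false-name-proofness} or \emph{anonymity}.

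Exactly $2^{m-1}$ domains of share $(m+1)/2^m$ are feasible. Each is obtained by choosing $\delta_1,\dots,\delta_{m-1}\in\{\emptyset,\Ob\}$ and requiring a voter whose top has $k$ objects, $0<k<m$, to prefer $\delta_k$ to every other set of $k$ objects. On each of these domains, the admissible rules are the $(m+1)!$ priority rules with these defaults.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:general} with $M=2^m$ and $\kappa=m+1$. There are two fixed alternatives and $m-1$ orbits with more than one element, so there are $2^{m-1}$ default functions. They give different domains by Step~1 above. Different orders of the orbits give rules that differ on some two-voter profile.
\end{proof}

None of the five axioms can be deleted from the bound, since any four of them are compatible on all of $\Un_\Ob$. Except for the fourth, the following examples are those of \citet{BF}.
\begin{itemize}
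\item Without \emph{ontoness}: always select $\Ob$.
\item Without \emph{tops-onliness}: if some voters rank $\Ob$ second and all of these have the same top, select that top; otherwise select $\Ob$.
\item Without \emph{false-name-proofness}: select the top of the voter with the least index.
\item Without \emph{participation}: select the union of the tops.
\item Without \emph{object neutrality}: select the highest top in a fixed order of $2^\Ob$.
\end{itemize}

The second rule ignores most voters, even when they vote alone. Admissible rules never override a lone voter.

\begin{lemma}\label{lem:faithful}
In the model of objects, every admissible rule is \emph{faithful}.
\end{lemma}

\begin{proof}
By (F2), $\varphi(T)$ is invariant under all permutations of $\Ob$ that preserve $T$. So $\varphi(T)\in\{\emptyset,\Ob,T,\Ob\setminus T\}$. By (F1), $\varphi$ permutes $\{\emptyset,\Ob\}$, and therefore it permutes each pair $\{T,\Ob\setminus T\}$. If it exchanged the two sets of such a pair, (F3) would give both $F(\{T,\Ob\setminus T\})=T$ and $F(\{T,\Ob\setminus T\})=\Ob\setminus T$.
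\end{proof}

The hypotheses of the next theorem are thus weaker than admissibility. They allow the rule to use the voters' entire rankings, and they still force the share of the domain to be exponentially small.

\begin{theorem}\label{thm:notops}
Let $m\geq2$, and suppose that a rule on a symmetric domain $\D\subseteq\Un_\Ob$ satisfies \emph{faithfulness, participation, object neutrality}, and either \emph{false-name-proofness} or \emph{anonymity}. Then $\D\neq\Un_\Ob$, and the share of $\D$ is at most $(m+1)2^{1-m/2}$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:BF}, the rule $f$ is \emph{anonymous} in both cases. Fix $T\notin\{\emptyset,\Ob\}$ and let $n=|[T]|\geq2$. For each $S\in[T]\setminus\{T\}$, choose an involution $\mu_S$ of $\Ob$ as follows. Pair $S\setminus T$ with $T\setminus S$, and form as many pairs as possible inside $S\cap T$ and inside $\Ob\setminus(S\cup T)$. Then $\mu_S$ exchanges $S$ and $T$ and leaves at most two objects unmoved. It has at most $m/2+1$ cycles, so at most $2^{m/2+1}$ sets are invariant under it.

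Let $P_0\in\D(T)$, let $S$ be the $P_0$-best element of $[T]\setminus\{T\}$, and put $\mu=\mu_S$. Applying $\mu$ to the two-voter profile $(P_0,P_0^\mu)$ only exchanges the two preferences. Hence its outcome $Z$ is invariant under $\mu$, and in particular $Z\notin\{S,T\}$. By \emph{faithfulness}, the second voter alone obtains $S$. By \emph{participation}, it follows that
\[
T\ P_0\ Z\ P_0\ S.
\]
So the two best alternatives of $P_0$ have different cardinalities, which shows that $\D\neq\Un_\Ob$.

By the choice of $S$, we have $Z\notin[T]$, and $P_0$ ranks $Z$ first and $S$ second among the $n$ elements of $([T]\setminus\{T\})\cup\{Z\}$. For a given pair $(S,Z)$, a proportion $1/(n(n-1))$ of the preferences with top $T$ do this. There are at most $(n-1)2^{m/2+1}$ possible pairs, so $w_\D(T)\leq2^{m/2+1}/|[T]|$. This inequality is trivial for $T\in\{\emptyset,\Ob\}$. Summing over $T$ and dividing by $2^m$ gives the bound.
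\end{proof}

\subsection{Domains containing the separable preferences: maximality}

A preference $P_0$ is \emph{separable} if, for all $A\subseteq\Ob$ and $x\notin A$, we have $A\cup\{x\}\ P_0\ A$ exactly when $x\in t(P_0)$ \citep{BSZ}. Let $\Sep$ be the set of these preferences. A designer may want to allow all of $\Sep$ and as many other preferences as possible. Our candidate keeps only some of the comparisons that separability imposes.

\begin{definition}\em
The domain $\E$ consists of all $P_0\in\Un_\Ob$ such that, for $T=t(P_0)$,
\begin{itemize}
\item[(a)] if $|T|\leq m/2$, then $A\cap T\ R_0\ A$ for each $A$ with $|A|\leq|T|$;
\item[(b)] if $|T|>m/2$, then $A\cup T\ R_0\ A$ for each $A$ with $|A|\geq|T|$.
\end{itemize}
\end{definition}

For $0\leq k\leq m/2$, define
\[
\pi_k=\prod_{d=1}^k\Bigg(\sum_{j=0}^d\binom{m-k}{j}\Bigg)^{-\binom kd}
\qquad\text{and}\qquad
\overline\pi_k=\prod_{d=1}^k\Bigg(1+\binom{m-k}{d}\Bigg)^{-\binom kd}.
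\]
Empty products equal $1$. Note that $\pi_k\leq\overline\pi_k$.

\begin{theorem}\label{thm:separable}
In the model of objects:
\begin{itemize}
\item[(i)] For each $m\geq2$, the domain $\E$ is feasible, it strictly contains $\Sep$, and no feasible domain strictly contains it.
\item[(ii)] Its size satisfies
\[
\frac{|\E|}{(2^m-1)!}=\sum_{k=0}^m\binom mk\pi_{\min\{k,m-k\}}=4+\frac{2}{m^2}+O(m^{-3}).
\]
\item[(iii)] For all sufficiently large $m$, every feasible domain $\D\supseteq\Sep$ satisfies $|\D|\leq(1+2^{-m/5})|\E|$.
\end{itemize}
\end{theorem}

The main ingredient of (iii) is the following lemma. Profiles with two voters give the bound $\overline\pi_k$. Profiles with three voters show that, for small $k$, a rule either forces all the comparisons in (a) or forces others that exclude at least as many preferences.

\begin{lemma}\label{lem:level}
Let $\D\supseteq\Sep$ be feasible, let $T\subseteq\Ob$, and let $k=\min\{|T|,m-|T|\}$. Then $w_\D(T)\leq\overline\pi_k$. If $k2^{k+2}\leq m$, then $w_\D(T)\leq\pi_k$.
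\end{lemma}

\begin{proof}
Replacing every set by its complement preserves $\Sep$ and all the axioms. So we may assume that $|T|=k\leq m/2$. The case $k=0$ is trivial, so let $k\geq1$. Put $\ell=m-k$ and, for $1\leq d\leq k$, put $a_d=\binom kd$ and $b_d=\binom\ell d$. Then $a_d\leq b_d$. Let $F$ represent an admissible rule on $\D$. By Lemma~\ref{lem:faithful}, $\varphi$ is the identity.

\medskip\noindent\textbf{Step 1. A new voter moves the outcome toward her top.}
We claim that, for all $X$ and $U$,
\begin{equation}\label{eq:between}
F(X)\cap U\ \subseteq\ F(X\cup\{U\})\ \subseteq\ F(X)\cup U.
\end{equation}
Otherwise, there is an object $x$ on which $F(X)$ agrees with $U$ and $F(X\cup\{U\})$ does not. List the objects with $x$ first. Compare any two sets at the first object on which they differ, preferring the set that agrees with $U$ there. This preference is separable, has top $U$, and violates (F3).

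\medskip\noindent\textbf{Step 2. Two voters.}
Let $S\neq T$ have $k$ objects. The permutations that preserve the pair $\{S,T\}$ act transitively on the symmetric difference of $S$ and $T$. By (F2) and \eqref{eq:between}, $F(\{S,T\})$ is therefore $S\cap T$ or $S\cup T$. By (F2) again, which of the two occurs is the same for all pairs of $k$-sets with a given distance $d=|T\setminus S|$.

Let $\mathcal F_T$ be the forest on $2^\Ob\setminus\{T\}$ in which each $k$-set $S\neq T$ has parent $F(\{S,T\})$. By (F3), all preferences in $\D(T)$ respect it. If distance $d$ yields intersections, it contributes $a_d$ roots with $b_d$ children each. If it yields unions, it contributes $b_d$ roots with $a_d$ children each. These roots have $k-d$ or $k+d$ objects, so different distances give different roots. The contribution of distance $d$ to $\prod_v h(v)$ is thus $(1+b_d)^{a_d}$ or $(1+a_d)^{b_d}$. By Bernoulli's inequality, $(1+a_d)^{b_d/a_d}\geq1+b_d$, so the second number is at least the first. Lemma~\ref{lem:hook} gives $w_\D(T)\leq\overline\pi_k$.

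\medskip\noindent\textbf{Step 3. Reduction to intersections.}
Assume from now on that $k2^{k+2}\leq m$. Then $\ell-k\geq k2^{k+1}$. Hence $\ell\geq4k$, and $\rho=k/(\ell-k)$ is at most $2^{-k-1}$. For $1\leq j\leq k$ we have $\binom{\ell}{j-1}\leq\rho\binom\ell j$, so $\sum_{j=0}^d\binom\ell j\leq b_d/(1-\rho)$. Consequently,
\[
\pi_k\geq(1-\rho)^{2^k}\,\overline\pi_k\geq(1-2^k\rho)\,\overline\pi_k\geq\overline\pi_k/2.
\]
We are therefore done whenever $w_\D(T)\leq\overline\pi_k/2$.

Suppose that some distance $d$ yields unions. Since $r=b_d/a_d\geq\ell/k\geq4$,
\[
(1+a_d)^r\geq2^{r-1}(1+a_d)\geq2r(1+a_d)\geq2(1+b_d).
\]
The count in Step~2 then gives $w_\D(T)\leq\overline\pi_k/2$. So we may assume that $F$ selects the intersection of every pair of $k$-sets. For every $k$-set $U$, the forest $\mathcal F_U$ then has $\prod_v h(v)=1/\overline\pi_k$.

\medskip\noindent\textbf{Step 4. Three voters.}
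Let $A\not\subseteq T$ have fewer than $k$ objects. Put $I=A\cap T$ and $B=A\setminus T\neq\emptyset$. Choose sets
\[
C\subseteq T\setminus I\quad\text{and}\quad J\subseteq\Ob\setminus(T\cup A)\quad\text{with}\quad|C|=|J|=k-|A|\geq1.
\]
This is possible because $m\geq2k$. Let $S=A\cup J$ and $U=A\cup C$. The sets $S,T,U$ are distinct and have $k$ objects each. Moreover, $F(\{S,T\})=I$ and $F(\{S,U\})=A$.

Put $Z=F(\{S,T,U\})$. By \eqref{eq:between}, $I\subseteq Z\subseteq U=I\cup B\cup C$. Permutations inside $B$ and inside $C$ preserve each of $S$, $T$, and $U$, so they preserve $Z$. There are three cases.
\begin{itemize}
\item[\textbf{1.}] $Z\in\{I\cup B,I\cup C\}$. Adding $U$ last, (F3) shows that all preferences in $\D(U)$ rank $Z$ above $I$. Both sets are proper subsets of $U$, and hence roots of $\mathcal F_U$. Since $b_d$ increases with $d$ for $d\leq k$, we have $h(I)=1+b_{k-|I|}\geq1+b_{k-|Z|}=h(Z)$. Making $Z$ the parent of $I$ thus at least doubles $h(Z)$ and changes no other value of $h$. By Lemma~\ref{lem:hook} and the symmetry of $\D$, $w_\D(T)=w_\D(U)\leq\overline\pi_k/2$.

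\item[\textbf{2.}] $Z=U$. Adding $T$ last, (F3) shows that all preferences in $\D(T)$ rank $U$ above $A$. In $\mathcal F_T$, the set $U$ has no children, and $A$ has neither a parent nor children. Making $U$ the parent of $A$ doubles $h(U)$ and lowers no value of $h$. Again $w_\D(T)\leq\overline\pi_k/2$.

\item[\textbf{3.}] $Z=I$. Adding $T$ last, (F3) shows that all preferences in $\D(T)$ rank $A\cap T$ above $A$.
\end{itemize}
If Case 1 or Case 2 occurs for some $A$, we are done by Step~3. Otherwise, by Case 3 and Step~2, all preferences in $\D(T)$ respect the forest $\mathcal G_T$ on $2^\Ob\setminus\{T\}$ in which each $A\not\subseteq T$ with $|A|\leq k$ has parent $A\cap T$. In $\mathcal G_T$, each of the $\binom kd$ subsets of $T$ with $k-d$ objects has $h=\sum_{j=0}^d\binom\ell j$, and all other sets have $h=1$. So the proportion of orders respecting $\mathcal G_T$ is $\pi_k$, and $w_\D(T)\leq\pi_k$.
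\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separable}]
\textbf{(i)} The domain $\E$ is symmetric. It contains $\Sep$, because $A\cap T$ arises from $A$ by deleting objects outside $T$, and $A\cup T$ by adding objects of $T$. It also contains the non-separable preferences that rank $\emptyset$ first and $\Ob$ second.

Consider the following rule. Let $k$ be the largest cardinality of a reported top. Select the intersection of the tops with $k$ objects if $k\leq m/2$, and their union otherwise. This rule depends only on the set of tops, selects a unanimous top, and is \emph{object neutral}. It remains to check \emph{participation}. A new voter with top $T$ changes nothing if $|T|<k$, and obtains $T$ if $|T|>k$. If $|T|=k\leq m/2$, she turns an outcome $A$ with $|A|\leq k$ into $A\cap T$. If $|T|=k>m/2$, she turns an outcome $A$ with $|A|\geq k$ into $A\cup T$. On $\E$, none of these changes harms her. So $\E$ is feasible.

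Now let $F$ represent an admissible rule on a symmetric domain $\D\supseteq\E$. We show that $\D(T)\subseteq\E(T)$ for every $T$. This is trivial for $T\in\{\emptyset,\Ob\}$. Let $1\leq k\leq m/2$. For a $k$-set $U$, the only strict comparisons shared by all preferences in $\E(U)$ are those in (a) and those placing $U$ first, since these comparisons form a partial order. By (F3),
\begin{equation}\label{eq:moveE}
F(X\cup\{U\})\in\{F(X),\ U,\ F(X)\cap U\}.
\end{equation}

We claim that $F(X)=\bigcap X$ for each non-empty family $X$ of $k$-sets. For $|X|=1$, this is Lemma~\ref{lem:faithful}. For $|X|=2$, it follows from \eqref{eq:moveE}, because (F2) excludes both members of $X$. For $|X|\geq3$, induction and \eqref{eq:moveE} give
\[
F(X)\in\Big\{\bigcap(X\setminus\{U\}),\ U,\ \bigcap X\Big\}\quad\text{for each }U\in X.
\]
Of these three sets, only $U$ has $k$ objects, and $F(X)$ cannot equal every $U\in X$. So $F(X)\notin X$. If $F(X)\neq\bigcap X$, then $F(X)=\bigcap(X\setminus\{U\})$ for every $U\in X$. But then $F(X)$ contains $\bigcap X$ and is contained in every member of $X$, a contradiction. This proves the claim.

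Since $k<m$, every set $A$ with $|A|\leq k$ is the intersection of the $k$-sets that contain it. Adding a $k$-set $T$ to this family, (F3) gives $A\cap T\ R_0\ A$ for all $P_0\in\D(T)$. Hence $\D(T)\subseteq\E(T)$. For $m/2<k<m$, the same argument applies after taking complements, with (b) in place of (a).

\medskip\noindent\textbf{(ii)} For $|T|=k\leq m/2$, the set $\E(T)$ consists of the preferences with top $T$ that respect the forest $\mathcal G_T$. The count at the end of the proof of Lemma~\ref{lem:level} is valid for all such $k$, so $w_\E(T)=\pi_k$. Taking complements, $w_\E(T)=\pi_{m-k}$ when $|T|=k>m/2$. This proves the exact formula.

For the expansion, let $m\geq4$ and $1\leq k\leq m/2$. We have $\binom{m-k}{d}\geq m/2$ for $1\leq d\leq k-1$, and $m\leq(m/2)^2$. Therefore,
\begin{equation}\label{eq:tail}
\binom mk\pi_k\leq\binom mk\overline\pi_k\leq m^k(m/2)^{-(2^k-2)}\leq(m/2)^{-(2^k-2k-2)}.
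\end{equation}
The first three terms of the sum are $\pi_0=1$, $m\pi_1=1$, and
\[
\binom m2\pi_2=\frac{\binom m2}{(m-1)^2\big(1+\binom{m-1}{2}\big)}=\frac1{m^2}+O(m^{-3}).
\]
By \eqref{eq:tail}, the term $k=3$ is $O(m^{-3})$, and each term with $4\leq k\leq m/2$ is at most $(m/2)^{-6}$. The terms $k$ and $m-k$ are equal, and the expansion follows.

\medskip\noindent\textbf{(iii)} Let $K$ be the set of integers $k$ with $1\leq k\leq m/2$ and $k2^{k+2}>m$. By Lemma~\ref{lem:level} and (ii),
\begin{equation}\label{eq:gap}
\frac{|\D|-|\E|}{(2^m-1)!}\leq2\sum_{k\in K}\binom mk\overline\pi_k.
\end{equation}
Each $k\in K$ satisfies $2^k\geq m/(4\log_2m)$. This follows from $k2^{k+2}>m$ if $k\leq\log_2m$, and is clear otherwise. So, as $m\to\infty$,
\[
(2^k-2k-2)\log_2(m/2)\geq(1-o(1))\,m/4
\]
uniformly in $k\in K$. By \eqref{eq:tail}, the right side of \eqref{eq:gap} is at most $m2^{-(1-o(1))m/4}$, which is below $2^{-m/5}$ for large $m$. Since $|\E|\geq(2^m-1)!$, the claim follows.
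\end{proof}

\section{Conclusion}\label{sec:conclusion}

The impossibility of \citet{BF} needs only a small part of the universal domain. On symmetric domains over subsets of $m\geq2$ objects, ontoness, tops-onliness, false-name-proofness, participation, and object neutrality can hold together for a share $(m+1)/2^m$ of the preferences and for no larger share (Theorem~\ref{thm:objects}). At this threshold, the designer chooses only a default for each intermediate cardinality and a priority order over cardinalities. The same structure arises for every group with the exchange property that fixes an alternative (Theorem~\ref{thm:general}). Requiring the domain to contain all separable preferences replaces the factor $m+1$ by one that tends to $4$ (Theorem~\ref{thm:separable}).

Two questions remain open. First, among feasible domains containing $\Sep$, we have shown that $\E$ has the largest size only up to an exponentially small relative error, and we do not know whether it is exactly the largest for every $m$. Second, we do not know whether the exponent in Theorem~\ref{thm:notops}, for faithful rules that need not be tops-only, is best possible.

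\begin{thebibliography}{99}

\bibitem[Barber\`a et~al.(1991)]{BSZ}
Barber\`a, S., H. Sonnenschein, and L. Zhou (1991): ``Voting by committees,'' \emph{Econometrica}, 59, 595--609.

\bibitem[Bonifacio and Fioravanti(2025)]{BF}
Bonifacio, A.~G. and F. Fioravanti (2025): ``On voting rules satisfying false-name-proofness and participation,'' arXiv:2503.02740.

\bibitem[Bu(2013)]{Bu}
Bu, N. (2013): ``Unfolding the mystery of false-name-proofness,'' \emph{Economics Letters}, 120, 559--561.

\bibitem[Bubboloni and Gori(2017)]{BG}
Bubboloni, D. and M. Gori (2017): ``Breaking ties in collective decision making,'' arXiv:1706.10165.

\bibitem[Ching and Serizawa(1998)]{CS}
Ching, S. and S. Serizawa (1998): ``A maximal domain for the existence of strategy-proof rules,'' \emph{Journal of Economic Theory}, 78, 157--166.

\bibitem[Conitzer(2008)]{Conitzer}
Conitzer, V. (2008): ``Anonymity-proof voting rules,'' in \emph{Internet and Network Economics}, Springer, 295--306.

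\bibitem[Fioravanti and Mass\'o(2024)]{FM}
Fioravanti, F. and J. Mass\'o (2024): ``False-name-proof and strategy-proof voting rules under separable preferences,'' \emph{Theory and Decision}, 97, 391--408.

\bibitem[Fishburn(1997)]{Fishburn}
Fishburn, P.~C. (1997): ``Acyclic sets of linear orders,'' \emph{Social Choice and Welfare}, 14, 113--124.

\bibitem[Karpov et~al.(2026)]{KMRZ}
Karpov, A., K. Markstr\"om, S. Riis, and B. Zhou (2026): ``Improved lower bounds for the maximum size of Condorcet domains,'' arXiv:2601.07336.

\bibitem[Knuth(1998)]{Knuth}
Knuth, D.~E. (1998): \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}, 2nd ed., Addison-Wesley.

\bibitem[Moulin(1983)]{Moulin83}
Moulin, H. (1983): \emph{The Strategy of Social Choice}, North-Holland.

\bibitem[Moulin(1988)]{Moulin88}
Moulin, H. (1988): ``Condorcet's principle implies the no show paradox,'' \emph{Journal of Economic Theory}, 45, 53--64.

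\bibitem[Yokoo et~al.(2004)]{YSM}
Yokoo, M., Y. Sakurai, and S. Matsubara (2004): ``The effect of false-name bids in combinatorial auctions: New fraud in internet auctions,'' \emph{Games and Economic Behavior}, 46, 174--188.

\bibitem[Young(1974)]{Young}
Young, H.~P. (1974): ``An axiomatization of Borda's rule,'' \emph{Journal of Economic Theory}, 9, 43--52.

\end{thebibliography}

\end{document}
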